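# Well-Posedness by Perturbations of Convex Problems with Unbounded Solution Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the well-posedness by perturbations of a convex minimization problem in a Banach space is equivalent to that of the inclusion problem for its subdifferential. Lemaire, Ould Ahmed Salem, and Revalski proved the equivalence when the solution set is bounded, or when its excess over the perturbed approximate solutions tends to zero. We give a necessary and sufficient condition and deduce that a bounded excess is enough. Then, we remove the assumptions on the solution sets. For a Wijsman continuous family over a metric space, the equivalence holds outside a first category set of parameters. For a family over a complete metric space whose minimization problems are all well-posed by perturbations, it holds on an open dense set, with no continuity assumption. Both estimates of the exceptional set are sharp. Finally, we treat jointly convex lower-semicontinuous families over an open convex subset of a Banach space. For these, one property holds throughout an open set iff the other does, and the solution sets which guarantee the equivalence at a single parameter are exactly the hyperbolic ones.

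**Key Words.** Well-posedness by perturbations, convex functions, subdifferentials, stationary sequences, Baire category, hyperbolic sets.

## 1. Introduction

In the sense of Tykhonov (Ref. 1), a minimization problem is well-posed when all its minimizing sequences converge to one and the same minimizer. If there are many minimizers, one asks instead that these sequences approach the solution set $S$ (Refs. 2–3). Zolezzi (Refs. 4–5) added the dependence on the data: the objective $f$ is a member $f_{p^*}$ of a family $\{f_p\}$, and the parameter moves toward $p^*$ along the sequence. This is the well-posedness by perturbations.

A numerical method can seldom measure the gap to the optimal value, but it can often measure a subgradient. Hence, one would like to replace minimizing sequences by stationary ones. For a single convex function, this question was studied in Refs. 6–8; for diagonal processes, see Ref. 9. For well-posedness by perturbations, the basic result is due to Lemaire, Ould Ahmed Salem, and Revalski (Ref. 10, Theorem 2.1). For convex families, they showed that the well-posedness of the inclusion $0\in\partial f(x)$ implies that of the minimization problem. They proved the converse under either of the following assumptions, in which $e$ denotes the excess:

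(A1) $S$ is bounded;

(A2) $e(S,(1/n)\text{-}\operatorname{Argmin} f_{p_n})\to0$, whenever $p_n\to p^*$.

They also gave an example in which the converse fails. Later equivalences of this kind concern variational inequalities (Refs. 11–12). There, approximating sequences or their subsequences must converge, so that the solution set is bounded. The theory of error bounds (Refs. 13–14) allows unbounded solution sets, but it compares a function with its own level sets, whereas here $f_p$ is compared with the minimizers of another function. We know of no earlier weakening of (A1)–(A2), apart from the observation in Ref. 10 that $1/n$ can be replaced by any positive null sequence.

Our purpose is to determine what the converse really requires, and to show that, in wide classes of families, it holds at most parameters with no assumption on the solution sets.

Throughout, $X$ is a real Banach space with closed unit ball $B$ and dual $X^*$. For $C,C'\subset X$, we write $\operatorname{bd}C$ for the boundary, $d(\cdot,C)$ for the distance function, $\sigma_C$ for the support function, and
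$$e(C,C'):=\sup\{d(x,C'):x\in C\}.$$
We agree that $\inf\emptyset=+\infty$ and $e(\emptyset,C')=0$. For a nonempty convex set $C$, separation gives
$$d(x,C)=\sup\{\langle x,u^*\rangle-\sigma_C(u^*):\|u^*\|\le1\}.\tag{1}$$

The paper is organized as follows. Section 2 gives an exact criterion at a fixed parameter. It implies that the excess in (A2) need only be bounded, and we show that this is optimal among conditions on the solution sets. Section 3 proves that, over a metric parameter space, the converse can fail only on a first category set, provided the family is Wijsman continuous wherever minimization is not well-posed. Section 4 treats jointly convex lower-semicontinuous families. Section 5 records the consequence for the staircase proximal method.

## 2. Well-Posedness at a Fixed Parameter

Let $P$ be a set with a notion of convergent sequences. By a *scheme* we mean a function $\tilde f:X\times P\to\mathbb R\cup\{+\infty\}$ such that every $f_p:=\tilde f(\cdot,p)$ is proper, convex, lower semicontinuous, and bounded from below. This is the setting of Theorem 2.1 of Ref. 10. Put
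$$v(p):=\inf f_p,\qquad S(p,\eta):=\{x:f_p(x)\le v(p)+\eta\},\qquad S(p):=S(p,0).$$
Given $\{p_n\}\subset P$, a sequence $\{x_n\}\subset X$ is *asymptotically minimizing* if $f_{p_n}(x_n)-v(p_n)\to0$. It is *asymptotically stationary* if $d(0,\partial f_{p_n}(x_n))\to0$.

**Definition 2.1.** See Ref. 10. The minimization problem [resp. the inclusion problem] is *well-posed at* $p^*$ if $S(p^*)\ne\emptyset$ and, whenever $p_n\to p^*$, each asymptotically minimizing [resp. stationary] sequence satisfies $d(x_n,S(p^*))\to0$.

The words "by perturbations" are omitted from now on. In this section, $p^*$ is fixed and $S:=S(p^*)$ is nonempty.

**2.1. Exact Criterion.** For $x\in\operatorname{dom}f_p$ and $r>0$, let
$$m_p(x):=f_p(x)-\inf_{x+B}f_p,$$
$$\Delta(p,r):=\inf\{m_p(x):x\in\operatorname{dom}f_p,\ d(x,S)=r\}.$$
Thus, $\Delta(p,r)$ measures the decrease available in a unit step from the points at distance $r$ from $S$. The following lemma will allow us to look only at small values of $r$.

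**Lemma 2.1.** Let $g$ be a proper convex function on $X$, bounded from below. Let $x^*\in\partial g(x)$ and $\eta>0$. Then, there is a connected set $\Gamma\subset\operatorname{dom}g$ which contains $x$ and $\{y:g(y)<\inf g+\eta\}$, and such that
$$g(y)\le g(z)+\eta+\|x^*\|\,\|y-z\|,\qquad\forall y\in\Gamma,\ \forall z\in X.\tag{2}$$

**Proof.** For $t\in[0,1]$, put
$$h(t):=\inf_y\{g(y)-t\langle y,x^*\rangle\},\qquad\Gamma_t:=\{y:g(y)-t\langle y,x^*\rangle<h(t)+\eta\}.$$
The function $h$ is concave and upper semicontinuous, and the values $h(0)=\inf g$ and $h(1)=g(x)-\langle x,x^*\rangle$ are finite. Hence, $h$ is finite and continuous on $[0,1]$.

Let $\Gamma$ be the union of the nonempty convex sets $\Gamma_t$. It contains $\Gamma_0$ and $x\in\Gamma_1$, and (2) follows from the definition of $\Gamma_t$. Suppose that $\Gamma$ is the union of two disjoint relatively open sets. Each $\Gamma_t$ lies in one of them, and this splits $[0,1]$ into two parts. Both parts are open because, by the continuity of $h$, a point of $\Gamma_t$ belongs to $\Gamma_{t'}$ for all $t'$ near $t$. Therefore, one part is empty, and $\Gamma$ is connected. □

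We will use the Brøndsted–Rockafellar theorem (Ref. 15) in the following form. If $g$ is proper, convex, and lower semicontinuous, $\epsilon>0$, and $g(x)\le\inf g+\epsilon$, then there are $\bar x\in X$ and $\bar x^*\in\partial g(\bar x)$ with $\|\bar x-x\|\le\sqrt\epsilon$ and $\|\bar x^*\|\le\sqrt\epsilon$.

**Theorem 2.1.** For any scheme, the inclusion problem is well-posed at $p^*$ iff the minimization problem is well-posed at $p^*$ and the following condition holds:

(D) for every sequence $p_n\to p^*$, there are arbitrarily small $r>0$ such that $\liminf_n\Delta(p_n,r)>0$.

**Proof.** The necessity is a localized form of the argument of Ref. 10. Let the inclusion problem be well-posed at $p^*$, and let $p_n\to p^*$. We claim that
$$x_n\in\operatorname{dom}f_{p_n},\quad m_{p_n}(x_n)\to0\quad\Longrightarrow\quad d(x_n,S)\to0.\tag{3}$$
Put $\epsilon_n:=m_{p_n}(x_n)+1/n$, and let $g_n$ equal $f_{p_n}$ on $x_n+B$ and $+\infty$ elsewhere. There are $\bar x_n$ and $\bar x_n^*\in\partial g_n(\bar x_n)$ with
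$$\|\bar x_n-x_n\|\le\sqrt{\epsilon_n},\qquad\|\bar x_n^*\|\le\sqrt{\epsilon_n}.$$
For large $n$, the point $\bar x_n$ is interior to $x_n+B$, so that $\bar x_n^*\in\partial f_{p_n}(\bar x_n)$ by convexity. Hence, $d(\bar x_n,S)\to0$, and (3) follows.

Since $m_p\le f_p-v(p)$, (3) shows that the minimization problem is well-posed. Suppose that $\liminf_n\Delta(p_n,r)=0$ for some $r>0$. Along a subsequence, choose $x_n$ with $d(x_n,S)=r$ and $m_{p_n}(x_n)\to0$. For the other indices, choose $x_n\in S(p_n,1/n)$. This sequence contradicts (3). Thus, (D) holds, in fact with every $r>0$.

Conversely, assume (D) and the well-posedness of the minimization problem. Let $p_n\to p^*$, and let $\{x_n\}$ be asymptotically stationary. For large $n$, take $x_n^*\in\partial f_{p_n}(x_n)$ with $\|x_n^*\|\to0$. Fix $r$ as in (D), and choose $z_n$ with $f_{p_n}(z_n)<v(p_n)+1/n$. Then, $d(z_n,S)<r$ for all large $n$.

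Suppose that $d(x_n,S)\ge r$ for such an $n$. The connected set given by Lemma 2.1 for $f_{p_n}$, $x_n$, $x_n^*$, and $\eta=1/n$ contains both $x_n$ and $z_n$. Hence, it contains a point $y_n$ with $d(y_n,S)=r$. By (2),
$$\Delta(p_n,r)\le m_{p_n}(y_n)\le1/n+\|x_n^*\|.$$
By the choice of $r$, this can happen for only finitely many $n$. Therefore, $\limsup_n d(x_n,S)\le r$, and $r$ can be taken arbitrarily small. □

**2.2. Conditions on the Solution Sets.** The next result replaces both (A1) and (A2). It is the tool for Sections 3 and 4.

**Theorem 2.2.** Suppose that a scheme satisfies the following condition:

(H) for every sequence $p_n\to p^*$ and every $\eta>0$,
$$\limsup_n\,e(\operatorname{bd}S,S(p_n,\eta))<+\infty.$$

Then, the minimization problem is well-posed at $p^*$ iff the inclusion problem is.

**Proof.** By Theorem 2.1, it suffices to verify (D) when the minimization problem is well-posed. Fix $p_n\to p^*$ and $r>0$. There is $\beta>0$ such that, for all large $n$,
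$$d(x,S)\ge r\quad\Longrightarrow\quad f_{p_n}(x)\ge v(p_n)+\beta.\tag{4}$$
Otherwise, we could find $n_1<n_2<\cdots$ and $x_{n_k}\in S(p_{n_k},1/k)$ with $d(x_{n_k},S)\ge r$. Completing this sequence by points of $S(p_n,1/n)$ would contradict the well-posedness.

By (H), there is $R>0$ with $e(\operatorname{bd}S,S(p_n,\beta/2))<R$ for large $n$. Put $M:=R+r+1$. Let $n$ be large, and let $x\in\operatorname{dom}f_{p_n}$ satisfy $d(x,S)=r$. Every segment from $x$ to a point of $S$ meets $\operatorname{bd}S$, so that $d(x,\operatorname{bd}S)=r$. Hence, there is $z\in S(p_n,\beta/2)$ with $\|z-x\|\le M$. The point $x+(z-x)/M$ lies in $x+B$. By convexity and (4),
$$m_{p_n}(x)\ge[f_{p_n}(x)-f_{p_n}(z)]/M\ge\beta/(2M).$$
This proves (D). □

**Remark 2.1.** Theorem 2.2 contains Theorem 2.1 of Ref. 10. Indeed, (A2) implies (H), also with any positive null sequence in place of $1/n$. If (A1) holds and the minimization problem is well-posed, then any sequence $z_n\in S(p_n,1/n)$ is bounded, and (H) follows again.

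We show now that no weaker condition on the sets $S(p)$ can work. The assumption $e(C(p),S)\to0$ below is no restriction, since it is forced by the well-posedness of the minimization problem.

**Theorem 2.3.** Let $P$ be a metric space. Let $C(p)$, $p\in P$, be nonempty closed convex subsets of $X$, put $S:=C(p^*)$, and suppose that $e(C(p),S)\to0$ as $p\to p^*$. The following are equivalent:

(a) $e(\operatorname{bd}S,C(p))$ is bounded for $p$ in a neighborhood of $p^*$;

(b) for every scheme with $S(p)=C(p)$ for all $p$, the well-posedness of the minimization problem at $p^*$ implies that of the inclusion problem.

**Proof.** Theorem 2.2 gives (a) $\Rightarrow$ (b). Suppose that (a) fails. Then, there are distinct $p_n\ne p^*$ with $p_n\to p^*$, and points $b_n\in\operatorname{bd}S$ with $d(b_n,C(p_n))\ge n+7$.

Choose $y_n\notin S$ with $\|y_n-b_n\|<1$, and a norm-one functional $u_n^*$ with $\langle y_n,u_n^*\rangle>\sigma_S(u_n^*)$. Choose also $h_n\in2B$ with $\langle h_n,u_n^*\rangle\ge1$. The point $x_n:=y_n+h_n$ satisfies
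$$1<d(x_n,S)<3,\qquad r_n:=d(x_n,C(p_n))\ge n+4.$$
Let $a(p_n):=4/r_n$, and let $a(p):=1$ for the other parameters. Define
$$f_p(x):=\max\{a(p)\,d(x,C(p)),\ d(x,S)-e(C(p),S)\},\tag{5}$$
where the second term is omitted if the excess is infinite. These functions are convex, 1-Lipschitz, and nonnegative, and $f_p$ vanishes exactly on $C(p)$. The minimization problem is well-posed at $p^*$, because
$$d(\cdot,S)\le f_p+e(C(p),S).$$

At $(x_n,p_n)$, the first term in (5) equals 4 and the second is less than 3. Hence, $f_{p_n}$ is $(4/r_n)$-Lipschitz near $x_n$, and has there a subgradient of norm at most $4/r_n$. Thus, $\{x_n\}$ is asymptotically stationary and stays away from $S$, so that (b) fails. □

**Remark 2.2.** Let $S\ne X$ be closed, convex, and unbounded. Take $P=\mathbb N\cup\{\infty\}$, $p^*=\infty$, and $C(n)=\{s_n\}$, where $s_n\in S$ and $\|s_n\|\to\infty$. Then, (a) fails. Hence, $X$ and the bounded sets are the only solution sets for which the equivalence holds for all schemes.

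**Example 2.1.** Galerkin Approximation. Let $X=\ell^2\times\mathbb R$, $P=\mathbb N\cup\{\infty\}$, and $S=B_{\ell^2}\times[0,+\infty)$. Let $V_n\subset\ell^2$ be spanned by the first $n$ coordinate vectors, and put
$$f_\infty:=d(\cdot,S),\qquad f_n:=d(\cdot,S\cap(V_n\times\mathbb R)).$$
Since $f_n\ge f_\infty$ and $v\equiv0$, the minimization problem is well-posed at $\infty$. For $0<\eta<1$ and finite $n$, we have $e(S,S(n,\eta))=1-\eta$. Thus, (A1) and (A2) fail, while Theorem 2.2 applies.

**Example 2.2.** Tykhonov Regularization. Let $f$ be proper, convex, and lower semicontinuous on $X$, with $S=\operatorname{Argmin}f\neq\emptyset$. Suppose that the minimizing sequences of $f$ approach $S$. Put $f_p:=f+p\|\cdot\|^2$ for $p\ge0$. The minimization problem is well-posed at $0$, since $f_p\ge f$ and $v(p)\to v(0)$. For $p>0$, the sets $S(p,\eta)$ are bounded, so that (H) fails whenever $\operatorname{bd}S$ is unbounded. Nevertheless, (D) holds.

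To see this, fix $s_0\in S$ and $0<r\le1/8$, and put $M:=2\|s_0\|+4r$. Choose $\beta>0$ such that $f(x)\ge v(0)+\beta$ whenever $d(x,S)=r$. Given such an $x\in\operatorname{dom}f$, take $s\in S$ with $\|x-s\|\le2r$. If $\|s\|\le M$, put $z:=s$. Otherwise, put $z:=s+4r(s_0-s)/\|s\|$; then,
$$\|z\|\le\|s\|-2r\le\|x\|,\qquad\|z-s\|\le6r.$$
In both cases, $z\in S\cap(x+B)$ and $\|z\|^2\le\|x\|^2+M^2$. Hence, $\Delta(p,r)\ge\beta-pM^2$. By Theorem 2.1, the inclusion problem is well-posed at $0$.

## 3. Equivalence for Most Parameters

By Remark 2.2, some assumption is unavoidable at a prescribed parameter. The situation changes when the reference parameter is allowed to vary. Let $(P,\rho)$ be a metric space. Denote by $W$ the set of parameters at which the minimization problem is well-posed, and by $W_\partial$ the corresponding set for the inclusion problem. Since $W_\partial\subset W$, the equivalence fails precisely on the *exceptional set*
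$$E:=W\setminus W_\partial.$$

Give $X\times\mathbb R$ the norm $\max\{\|x\|,|t|\}$. A scheme is *Wijsman continuous at* $q$ if, for every $(x,t)$, the function $p\mapsto d((x,t),\operatorname{epi}f_p)$ is continuous at $q$. This is implied by continuity for uniform convergence on bounded sets, for Attouch–Wets convergence or, when $X$ is reflexive, for Mosco convergence (Ref. 16).

**Lemma 3.1.** Suppose that $q\in W$, or that the scheme is Wijsman continuous at $q$. If $p_n\to q$, then
$$d(x,S(q,\eta))\le\liminf_n d(x,S(p_n)),\qquad\forall x\in X,\ \forall\eta>0.$$

**Proof.** Let $r$ be a real number greater than the right-hand side. After passing to a subsequence, we have points $s_n\in S(p_n)$ with $\|x-s_n\|<r$. If $q\in W$, then $d(s_n,S(q))\to0$, so that $d(x,S(q))\le r$.

In the second case, put $c:=v(q)+\eta/2$. Every point of $\operatorname{epi}f_q$ is a limit of points of $\operatorname{epi}f_{p_n}$. Hence, for large $n$, we have $v(p_n)\le c$, that is, $(s_n,c)\in\operatorname{epi}f_{p_n}$. Therefore,
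$$d((x,c-r),\operatorname{epi}f_q)=\lim_n d((x,c-r),\operatorname{epi}f_{p_n})\le r.$$
For each $\tau\in(0,\eta/2)$, this gives a point $z$ with $\|z-x\|\le r+\tau$ and $f_q(z)\le c+\tau$. Such a point lies in $S(q,\eta)$, so that $d(x,S(q,\eta))\le r$. □

The category argument below is modeled on the theorem of Fort on the continuity points of semicontinuous multifunctions (Ref. 17; see also Ref. 18). It uses neither compactness nor boundedness of the values.

**Theorem 3.1.** Let $P$ be a metric space, and let the scheme be Wijsman continuous at each point of $P\setminus W$. Then, $E$ is of the first category in $P$. If, in addition, $P$ is a Baire space and $P\setminus W$ is of the first category, then $E$ is nowhere dense.

**Proof.** For $k\in\mathbb N$, put
$$A_k:=\{p\in W:\ e(S(q),S(p))\le1\text{ whenever }\rho(q,p)<1/k\}.$$
If some $p\in W$ belonged to no $A_k$, there would be $q_k\to p$ and $x_k\in S(q_k)$ with $d(x_k,S(p))>1$. This is impossible, so that $W=\bigcup_kA_k$. Consider the open set
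$$O:=\bigcup_k\operatorname{int}\operatorname{cl}A_k.$$
The set $W\setminus O$ is covered by the nowhere dense sets $\operatorname{cl}A_k\setminus\operatorname{int}\operatorname{cl}A_k$. Hence, it is of the first category.

We show that $W\cap O\subset W_\partial$. Let $p^*\in W\cap O$. Choose $k$ and an open ball $U\subset\operatorname{cl}A_k$ with center $p^*$ and radius less than $1/k$. Given $q\in U$, take $p_n\in A_k\cap U$ with $p_n\to q$. Since $p_n\in A_k$ and $\rho(p^*,p_n)<1/k$, we have
$$e(S(p^*),S(p_n))\le1.$$
Lemma 3.1 is available at every point of $P$. Applying it at $q$ to each $x\in S(p^*)$, we get
$$e(S(p^*),S(q,\eta))\le1,\qquad\forall q\in U,\ \forall\eta>0.$$
Thus, (H) holds at $p^*$, and Theorem 2.2 gives $p^*\in W_\partial$.

Consequently, $E\subset W\setminus O$, which proves the first assertion. Under the additional assumptions, the closed set $P\setminus O$ is of the first category in a Baire space. Hence, it is nowhere dense. □

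When $W=P$, the continuity assumption is void, and we obtain the following.

**Corollary 3.1.** Consider any scheme over a complete metric space $P$. If the minimization problem is well-posed at every parameter, then the inclusion problem is well-posed at every point of an open dense subset of $P$.

The next example shows that both conclusions of Theorem 3.1 are the best possible, and that neither continuity nor metrizability can be omitted.

**Example 3.1.** Let $X=\ell^2\times\mathbb R$, and let $\{\xi_k\}$ be the canonical basis of $\ell^2$. Given functions $w_k:P\to[0,1]$, put
$$T_pu:=(w_k(p)u_k)_k,\qquad f_p(u,y):=\max\{\|T_pu\|,|y|\}.$$
Here, $v\equiv0$ and $S(p)=\ker T_p\times\{0\}$. We make two observations.

(α) Suppose that there are $c>0$ and a neighborhood $U$ of $p$ such that $w_k\ge c$ on $U$ for every $k$ with $w_k(p)>0$. Then, $d(\cdot,S(p))\le(1+1/c)f_q$ for $q\in U$. Hence, $p\in W$.

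(β) Suppose that $p_n\to p$ and $0<t_n:=w_{k_n}(p_n)\to0$. The linear functional $(t_n\xi_{k_n},0)$ minorizes $f_{p_n}$ and agrees with it at $x_n:=(\xi_{k_n}/t_n,1)$, so that it is a subgradient there. Since $d(x_n,S(p))\ge1$, we have $p\notin W_\partial$.

Now, we make three choices of the weights.

(i) Let $P$ be any metric space. Let $F$ be the union of nonempty closed nowhere dense sets $F_1\subset F_2\subset\cdots$, and put $w_k(p):=\min\{1,\rho(p,F_k)\}$. The scheme is Wijsman continuous, because
$$|f_p(x)-f_q(x)|\le\rho(p,q)\|x\|.$$
If $p\in F_j$, only finitely many $w_k(p)$ are positive, and $p$ is a limit of points outside $F_j$. Hence, both (α) and (β) apply. If $p\notin F$, then $S(p)=\{0\}$, and $p\notin E$ by Remark 2.1. Thus, $E=F$. If all the $F_k$ coincide, then (α) applies everywhere and $W=P$.

Therefore, every first category set lies in the exceptional set of a continuous scheme. Every nowhere dense set lies in the exceptional set of a continuous scheme with $W=P$.

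(ii) Let $P=\mathbb R$, and let $\{a_k\}$ enumerate the rationals. Put $w_k(a_k):=1/k$, and $w_k:=0$ elsewhere. Then, (α) applies at every irrational and (β) applies everywhere. Thus, without continuity, $E$ can be residual.

(iii) Modify (ii) by setting $w_k(p):=1$ for $p>a_k$, and give $\mathbb R$ the topology generated by the intervals $[a,b)$. This is a first countable Baire space. Both (α), with $U=[p,p+1)$, and (β) apply at every point. Hence, $W=P$ and $W_\partial=\emptyset$.

## 4. Jointly Convex Perturbations

In this section, $P$ is an open convex subset of a Banach space $Z$. We call a scheme *jointly convex* if $\tilde f$ is convex and lower semicontinuous on $X\times P$. The standard example is a convex program with perturbed right-hand sides. For such a scheme, $v$ is finite and convex on $P$; hence, it is continuous on every segment in $P$. Recall that $p^*\in\operatorname{core}Q$ means that $Q-p^*$ is absorbing.

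A nonempty closed convex set $S$ with recession cone $K$ is called *hyperbolic* if $e(S,K)<+\infty$ (see Ref. 19). Among closed convex sets, this class includes the bounded sets, the cones, the affine subspaces, and the polyhedra of $\mathbb R^m$.

**4.1. Equivalence Results.** The next proof uses two classical devices: the cancellation argument of Rådström (Ref. 20) in Step 1, and the series argument behind the Robinson–Ursescu theorem (Refs. 21–22) in Step 3.

**Theorem 4.1.** Let the scheme be jointly convex, and let $p^*\in W$. Then, $p^*\in W_\partial$ in each of the following cases:

(a) $p^*\in\operatorname{core}(\operatorname{conv}W)$;

(b) $S(p^*)$ is hyperbolic.

**Proof.** We may assume that $p^*=0$ and $v(0)=0$. Write $S:=S(0)$. For $t\ge0$, let
$$Q_t:=\{q\in P:\ \forall s\in S,\ \exists x\in s+tB\text{ with }f_q(x)\le t\},\qquad Q:=\bigcup_{t\ge0}Q_t.$$
The sets $Q_t$ increase with $t$, and $0\in Q_0$. By joint convexity,
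$$(1-\lambda)Q_t+\lambda Q_{t'}\subset Q_{(1-\lambda)t+\lambda t'},\qquad\lambda\in[0,1].\tag{6}$$
In particular, $Q$ and all the $Q_t$ are convex.

*Step 1. We have $W\subset Q$.* Let $q\in W$ and $q_\lambda:=(1-\lambda)q$. For all $y\in S(q)$ and $s\in S$,
$$f_{q_\lambda}((1-\lambda)y+\lambda s)-v(q_\lambda)\le(1-\lambda)v(q)-v(q_\lambda).$$
The right-hand side does not depend on $y,s$ and tends to zero as $\lambda\downarrow0$. Since $q\in W$, there is $\lambda\in(0,1)$ such that
$$d((1-\lambda)y+\lambda s,S(q))\le1,\qquad\forall y\in S(q),\ \forall s\in S.$$
Let $\|u^*\|\le1$ and $\sigma:=\sigma_{S(q)}(u^*)<+\infty$. By (1),
$$(1-\lambda)\langle y,u^*\rangle+\lambda\langle s,u^*\rangle\le\sigma+1.$$
Taking the supremum over $y$, we obtain $\langle s,u^*\rangle-\sigma\le1/\lambda$. Using (1) again, we get $e(S,S(q))\le1/\lambda$. Hence, $q\in Q$.

*Step 2. If $S$ is hyperbolic, then $Q=P$.* Let $K$ be the recession cone of $S$. Fix $q\in P$, $x\in\operatorname{dom}f_q$, and $s\in S$. For $k\in K$ and $\lambda\in(0,1)$, we have $s+k/\lambda\in S$. Therefore,
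$$\tilde f((1-\lambda)x+\lambda s+k,(1-\lambda)q)\le(1-\lambda)f_q(x).$$
Letting $\lambda\downarrow0$ and using the lower semicontinuity, we see that $f_q\le f_q(x)$ on $x+K$. Since $e(S,x+K)<+\infty$, we have $q\in Q$.

*Step 3. Verification of* (H). By Steps 1 and 2, in both cases $Q$ is absorbing. Fix $\eta>0$ and a closed ball $B'\subset P$ centered at $0$, and put $G:=Q_\eta\cap B'$. By (6), $\lambda Q_t\subset Q_{\lambda t}$ for $\lambda\in[0,1]$, so that the convex set $G$ is absorbing too. By the Baire theorem, $\operatorname{cl}G$ contains a closed ball with center $0$ and radius $2\delta>0$.

Let $\|p\|\le\delta$. Choose $q_1\in G$ with $\|2p-q_1\|\le\delta$. Repeat the choice with $2p-q_1$ in place of $p$, and so on. This gives
$$p=\sum_{j\ge1}2^{-j}q_j,\qquad q_j\in G.$$
Given $s\in S$, take $x_j\in s+\eta B$ with $f_{q_j}(x_j)\le\eta$, and put $x:=\sum_j2^{-j}x_j$. The point $(x,p)\in X\times P$ is the limit of the convex combinations
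$$2^{-m}(s,0)+\sum_{j\le m}2^{-j}(x_j,q_j).$$
Hence, $\|x-s\|\le\eta$ and $f_p(x)\le\eta$.

In particular, $v(p)\le\eta$ whenever $\|p\|\le\delta$. By convexity, $v(p)\ge-v(-p)\ge-\eta$ for such $p$. Thus, the point $x$ above lies in $S(p,2\eta)$, and
$$e(S,S(p,2\eta))\le\eta,\qquad\text{for }\|p\|\le\delta.$$
Since $\eta$ was arbitrary, (H) holds, and Theorem 2.2 completes the proof. □

Case (a) shows that, under joint convexity, the exceptional set in Corollary 3.1 disappears.

**Corollary 4.1.** Let the scheme be jointly convex, and let $U\subset P$ be open. The minimization problem is well-posed at every point of $U$ iff the inclusion problem is well-posed at every point of $U$.

**4.2. Necessity of Hyperbolicity.** Case (b) cannot be extended to any other solution set.

**Theorem 4.2.** Let $S\subset X$ be a nonempty closed convex set which is not hyperbolic. Then, there is a real-valued jointly convex scheme over $P=(-1,1)$, with $f_0=d(\cdot,S)$, such that $0\in W\setminus W_\partial$.

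**Proof.** After a translation, we may assume that $0\in S$. Let $K$ be the recession cone of $S$. It is the polar in $X$ of the barrier cone
$$L:=\{u^*\in X^*:\sigma_S(u^*)<+\infty\}.$$

We first recall the link between hyperbolicity and the barrier cone (cf. Ref. 19). Suppose that $\sigma_S\le R\|\cdot\|$ on $L$ for some $R$. Then, for each $t>0$, the set
$$\{u^*\in L:\|u^*\|\le t\}=\{u^*:\sigma_S(u^*)\le Rt,\ \|u^*\|\le t\}$$
is weak-star closed. By the Krein–Šmulian theorem, the convex cone $L$ is weak-star closed; hence, it is the polar of $K$. Now, (1) gives $e(S,K)\le R$, contrary to the assumption. Consequently, there are norm-one functionals $u_n^*$ with
$$n^2\le\sigma_n:=\sigma_S(u_n^*)<+\infty.$$

Define
$$\ell_n(x,p):=[\langle x,u_n^*\rangle-(1-p)\sigma_n]/n,$$
$$\tilde f(x,p):=\max\{d(x,S),\ \sup_n\ell_n(x,p)\}.$$
This function is convex and lower semicontinuous, and $d(x,S)\le f_p(x)\le\|x\|$. By (1), $\ell_n(x,0)\le d(x,S)/n$, so that $f_0=d(\cdot,S)$. Since $v\equiv0$ and $f_p\ge d(\cdot,S)$, we have $0\in W$.

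Choose $s_n\in S$ and $h_n\in2B$ with $\langle s_n,u_n^*\rangle\ge\sigma_n-1/2$ and $\langle h_n,u_n^*\rangle\ge3/2$. The point $x_n:=s_n+h_n$ satisfies
$$\langle x_n,u_n^*\rangle\ge\sigma_n+1,\qquad1\le d(x_n,S)\le2.$$
Fix an integer $N\ge2$. On the ball $x_n+B$, we have
$$d(\cdot,S)\le3,\qquad\ell_j(\cdot,1/N)\le3+\sigma_j\ \text{ for }j<N,\qquad\ell_n(\cdot,1/N)\ge n/N.$$
Hence, for a sufficiently large $n=n(N)\ge N$, the function $f_{1/N}$ coincides on this ball with $\sup_{j\ge N}\ell_j(\cdot,1/N)$, which is $(1/N)$-Lipschitz. Thus, $f_{1/N}$ has a subgradient of norm at most $1/N$ at $x_{n(N)}$.

The sequence $\{x_{n(N)}\}$ is therefore asymptotically stationary for the parameters $1/N\to0$, and it stays at distance at least 1 from $S$. Hence, $0\notin W_\partial$. □

## 5. Application: Staircase Proximal Method

Let $X$ be a Hilbert space, let $\lambda>0$, $p_n\to p^*$, and $0<\epsilon_n\to0$. Put $J_n:=(I+\lambda\partial f_{p_n})^{-1}$. At its $n$th stage, the method of Ref. 10, Section 4.2, iterates $J_n$ until it reaches a point $x_n$ with $\|x_n-J_nx_n\|\le\epsilon_n$. Each stage is finite, because $f_{p_n}$ is bounded from below, $J_n$ maps into $\operatorname{dom}f_{p_n}$, and
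$$f_{p_n}(J_nx)+\|x-J_nx\|^2/(2\lambda)\le f_{p_n}(x).$$
Since $(x_n-J_nx_n)/\lambda\in\partial f_{p_n}(J_nx_n)$, one obtains as in Ref. 10 that $d(x_n,S(p^*))\to0$ whenever $p^*\in W_\partial$.

Hence, the well-posedness of the minimization problem at $p^*$ ensures this convergence under (D), under (H), or in the cases of Theorem 4.1. In the setting of Theorem 3.1, it does so for all $p^*$ outside a set of the first category.

## 6. Conclusions

For convex schemes in a Banach space, we have characterized the gap between the well-posedness by perturbations of the minimization problem and that of the inclusion problem (Theorem 2.1). The two assumptions of Ref. 10 can be replaced by the boundedness of an excess, and no weaker condition on the solution sets suffices (Theorems 2.2 and 2.3).

With no assumption on the solution sets, the equivalence holds outside a first category set for Wijsman continuous schemes over a metric space. It holds on an open dense set when the parameter space is complete and minimization is well-posed everywhere (Theorem 3.1 and Corollary 3.1). For jointly convex schemes, there are no exceptional parameters in the core of $\operatorname{conv}W$, and hyperbolicity is the exact substitute for boundedness at a single parameter (Theorems 4.1 and 4.2).
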